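# Functional Q-learning without Gaussian trajectories: the minimax cost of the number of visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional Q-learning estimates an individualized treatment regime from noisy, irregularly timed measurements of a latent patient trajectory. We determine how the minimax error for the Q-function depends jointly on the number of subjects $n$ and the number of visits $m$ when the law of the trajectory is unknown. We assume Gaussian measurement errors, visit times that are independent of the trajectory and no more clustered than a Poisson process, and covariates and treatments that are independent of the trajectory given its measurements.

Suppose that trajectories lie in a Sobolev ball of order $r>1/2$, and that the outcome model is linear in the covariates with coefficients that are arbitrary bounded functionals of the trajectory. Then the minimax mean absolute error is of order $\min\{1,\exp(\Theta(m^{1/(2r+1)}))\,n^{-r/(2r+1)}\}$ for all $n$ and $m$, with different constants in the upper and lower bounds. In the functional linear model, the entry $1$ is replaced by $m^{-1/2}$, provided that $m\le(n/\log n)^{2r/(2r+1)}$ and visit times are i.i.d. with a density bounded above and below. Over this range the problem is hardest near $m=(\log n)^{2r+1}$, where the error is only logarithmically small. When the Sobolev norm is merely sub-Gaussian, the general model retains the exponent $r/(2r+1)$ if and only if $m=o\{(\log n)^{2r}\}$. The estimators establish attainable rates and are not designed for computation.

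## 1 Introduction

An individualized treatment regime (ITR) recommends a treatment from the information available on a patient. That information often includes a symptom score recorded with error at irregular clinic visits. Laber and Staicu (2018) modeled such scores as measurements of a smooth latent process and proposed functional Q-learning, which regresses the outcome on predicted principal component scores. Their Theorem 3.1 bounds the mean absolute error of the estimated Q-function by
$$O_p\big(K_nn^{-1/2}+K_n^{1/2}n^{-\Delta}\big).\tag{1}$$
Here $K_n$ is the number of components and $n^{-\Delta}$ is an assumed rate for estimating the mean, covariance and error variance. For sparse designs they give $\Delta=1/4$.

This bound leaves two linked questions open. First, the predicted scores come from a normal-theory formula, which need not give the conditional expectation for a non-Gaussian trajectory. Second, the number of visits enters (1) only through $\Delta$, which improves as visits are added. Without normality, however, each visit adds two arguments to an unknown nonlinear Q-function, and it is not clear what this costs.

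We determine the cost. Under the assumptions of Section 3, with trajectories in a Sobolev ball of order $r$, having $m$ visits multiplies the univariate rate $n^{-r/(2r+1)}$ by $\exp\{\Theta(m^{1/(2r+1)})\}$, until a trivial bound takes over. The upper bound needs no truncation level, eigenvalue condition, normality of the trajectory or linearity in the trajectory. The lower bound holds even for a known linear outcome model. We also treat unbounded trajectories, including Gaussian processes, for which the exponent of $m$ depends on the tail of the Sobolev norm.

McKeague and Qian (2014) and Ciarleglio et al. (2015) estimate ITRs from densely observed curves. The closest work on our target is that of Gajardo, Dai and Müller (2021). They estimate predictive distributions for Gaussian trajectories, with bounds driven by smoothing rates of order $(\log n/n)^{1/3}$ in sparse designs. Yan and Yao (2026) obtain minimax rates for functional linear regression from sparse to dense training designs. Their loss concerns a fully observed new curve, whereas a treatment decision must use the new patient's noisy visits. Ran, Shen and Guan (2026) learn representations of irregular histories and take the required rates as assumptions. For mean and covariance estimation, additional visits help and phase transitions occur at powers of $n$ (Cai and Yuan, 2011; Zhang and Wang, 2016). We know of no earlier matching bounds for the Q-function that track the number of visits under an unrestricted smooth latent law.

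Several ingredients are borrowed. Treating a posterior mean as a ratio of mixtures is standard in empirical Bayes theory (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020). Gains from low-rank tensor structure appear in Wong and Zhang (2019) and Vandermeulen and Ledent (2021). Our expansion of likelihood ratios follows the Fock space representation for Poisson processes (Last and Penrose, 2011). The selection rule is the minimum distance method of Yatracos (1985); see also Devroye and Lugosi (2001). The main technical step is a covering bound with the correct dependence on both the accuracy and the number of visits.

Section 2 defines the estimation problem. Section 3 gives the estimator and its rates, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Regression-based estimation of an optimal ITR

The data $\mathcal D_n$ are $n$ independent copies of $(\mathbf X,O,A,Y)$. Here $\mathbf X\in\mathbb R^p$ contains baseline covariates, $A\in\{-1,1\}$ is the treatment, and $Y$ is an outcome for which large values are preferred. The longitudinal record is $O=\{M,\mathbf T,W(\mathbf T)\}$, where $\mathbf T=(T_1,\dots,T_M)\in[0,1]^M$ lists the visit times and $W(\mathbf T)$ the measurements. Define
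$$Q(\mathbf x,o,a)=\mathbb E(Y\mid\mathbf X=\mathbf x,O=o,A=a).$$

Let $Y^*(a)$ and $Y^*(\pi)$ be the potential outcomes under treatment $a$ and regime $\pi$. The usual causal conditions, with a constant $\kappa$, are:

- (C1) $Y=Y^*(A)$;
- (C2) $P(A=a\mid\mathbf X,O)\ge1/\kappa$ for both $a$;
- (C3) $\{Y^*(-1),Y^*(1)\}$ is independent of $A$ given $(\mathbf X,O)$.

Under these conditions, $\pi^{\rm opt}(\mathbf x,o)=\arg\max_aQ(\mathbf x,o,a)$ maximizes $\mathbb EY^*(\pi)$. We need them only for Corollary 3.3.

We measure the error of an estimator by
$$\operatorname{Err}(\widehat Q)=\mathbb E\,\big|\widehat Q(\mathbf X,O,A)-Q(\mathbf X,O,A)\big|,$$
averaging over $\mathcal D_n$ and an independent new subject. By Markov's inequality, a bound on $\operatorname{Err}$ gives an $O_p$ bound for the quantity in (1).

## 3 Functional Q-learning with an unknown latent law

Let $H^r$ be the $L^2$ Sobolev space of order $r>1/2$ on $[0,1]$, with norm $\|\cdot\|_r$ dominating the $L^2$ norm $\|\cdot\|_{L^2}$. Fix $\tau\in[2,\infty]$, $\kappa\ge1$ and an integer $m\ge1$. We assume:

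- (B1) The latent process $Z$ is a random element of $H^r$, and $P(\|Z\|_r>\kappa u)\le3\exp(-u^\tau)$ for all $u\ge0$. For $\tau=\infty$ this means $\|Z\|_r\le\kappa$.
- (B2) $W(T_j)=Z(T_j)+\epsilon_j$, where the $\epsilon_j$ are i.i.d. $N(0,\sigma^2)$ and $1/\kappa\le\sigma\le\kappa$. The process $Z$, the schedule $(M,\mathbf T)$ and the errors are independent.
- (B3) For every $k\ge1$ and Borel $F\ge0$,
$$\mathbb E\sum_{j_1,\dots,j_k\ \rm distinct}F(T_{j_1},\dots,T_{j_k})\le(\kappa m)^k\int_{[0,1]^k}F.$$
- (B4) $(\mathbf X,A)$ is independent of $Z$ given $O$. The first coordinate of $\mathbf X$ is $1$, $\mathbb E(\|\mathbf X\|^2\mid O)\le\kappa$, and $\mathbb EY^2\le\kappa$.

Assumption (B1) replaces the high-level rate conditions behind (1) by a condition on sample paths. Assumption (B3) holds for at most $m$ i.i.d. times with density bounded by $\kappa$, and for one uniform time in each of $m$ equal intervals. It also holds for a Poisson process with intensity at most $\kappa m$, so $M$ may be unbounded. The independence in (B4) is that required by (A3) and (A4) of Laber and Staicu.

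Throughout, $n\ge2$, and $c,C$ denote positive constants that depend only on $(r,\tau,\kappa,p)$. Put
$$\Delta_r=\frac r{2r+1},\qquad d_m=m^{1/(2r+1-2/\tau)},\qquad s_n=\begin{cases}1,&\tau=\infty,\\ n^{-1/9},&\tau<\infty.\end{cases}$$
Thus $d_m=m^{1/(2r+1)}$ for bounded norms and $d_m=m^{1/(2r)}$ for sub-Gaussian norms. Note that $\Delta_r>1/4$.

Write $\mathbb P_n$ for the empirical measure. The estimator has three steps.

- (DQ1) Without using the data, choose a finite set $\mathcal G$ of candidate Q-functions.
- (DQ2) Compute
$$\widehat Q=\arg\min_{g\in\mathcal G}\ \max_{g',g''\in\mathcal G}\big|\mathbb P_n\{(Y-g)\operatorname{sign}(g'-g'')\}\big|.$$
- (DQ3) Set $\widehat\pi(\mathbf x,o)=\arg\max_a\widehat Q(\mathbf x,o,a)$.

Section A.4 constructs two candidate sets. The set $\mathcal G_1$ consists of truncated ratios of approximate mixture densities. The set $\mathcal G_2$ consists of functions that are linear in the measurements. Both depend only on $(n,m,r,\tau,\kappa,p)$.

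### 3.1 Linear outcome models

The linear model of Laber and Staicu takes the following form:

- (B5) $\mathbb E(Y\mid\mathbf X,Z,O,A=a)=\mathbf X^\top\alpha_a+\int_0^1Z(t)\gamma_a(t)\,dt$, with $\|\alpha_a\|\le\kappa$ and $\|\gamma_a\|_{L^2}\le\kappa$.

To benefit from many visits, we also need them to cover the interval:

- (B6) $m/\kappa\le M\le m$ and, given $M$, the times are (up to order) i.i.d. from one density $h$ with $1/\kappa\le h\le\kappa$.

Let $\mathcal R_L(n,m)$ be the infimum over estimators of the largest value of $\operatorname{Err}$ over laws satisfying (B1)–(B6).

**Theorem 3.1.**

*(a) Assume (B1)–(B5). The estimator based on $\mathcal G_1$ satisfies*
$$\operatorname{Err}(\widehat Q)\le C\exp(Cd_m)\,n^{-\Delta_r}.$$

*(b) Assume (B1)–(B6) and $m\le(n/\log n)^{2\Delta_r}$. The estimator based on $\mathcal G_2$ satisfies $\operatorname{Err}(\widehat Q)\le Cm^{-1/2}$.*

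*(c) If $\kappa$ exceeds a constant $\kappa_0(r)$, then for all $n$ and $m$,*
$$\mathcal R_L(n,m)\ge c\min\big\{s_nm^{-1/2},\ \exp(cd_m)\,n^{-\Delta_r}\big\}.$$

For $\tau=\infty$ and $m\le(n/\log n)^{2\Delta_r}$, the upper and lower bounds agree up to the values of the constants. The lower bound uses $M=m$ uniform times, $\sigma=1$ and known coefficients. The exponential factor is therefore the cost of learning the law of $Z$. Informally, $m$ visits can distinguish about $\exp(m^{1/(2r+1)})$ curves in a Sobolev ball, and each such type of patient needs its own training data.

To compare with (1), let $Z$ be Gaussian with twice continuously differentiable mean and covariance. Then $\mathbb E\|Z\|_1^2<\infty$, and Gaussian concentration gives (B1) with $r=1$ and $\tau=2$. For fixed $m$, part (a) gives $n^{-1/3}$ in place of $K_n^{1/2}n^{-1/4}$. It gives $n^{-1/3+o(1)}$ whenever $m=o\{(\log n)^2\}$.

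Part (a) also covers laws for which normal-theory scores fail. If $Z\equiv\pm1$ with equal probability, $\sigma=1$ and $Y=A\int Z$, then $Q=a\tanh(\sum_jw_j)$. No estimator that is affine in the measurements converges to this function.

**Corollary 3.2.** *Let $\kappa\ge\kappa_0(r)$, $m=m_n$ and $n\to\infty$.*

*(i) Suppose $m\le n^{2\Delta_r-\eta}$ for some $\eta>0$. Then $\mathcal R_L(n,m)=n^{-\Delta_r+o(1)}$ if and only if $m=o\{(\log n)^{2r+1-2/\tau}\}$.*

*(ii) For a sufficiently large $C$, $\mathcal R_L(n,m)\asymp m^{-1/2}$ whenever $C(\log n)^{2r+1}\le m\le(n/\log n)^{2\Delta_r}$.*

*(iii) If $\tau=\infty$, the maximum of $\mathcal R_L(n,m)$ over $m\le(n/\log n)^{2\Delta_r}$ is of exact order $(\log n)^{-r-1/2}$.*

The minimax error is thus not monotone in $m$. Without further restrictions on the latent law, no polynomial bound such as (1) can hold uniformly over laws and numbers of visits. Extra visits do not harm patients: they improve the optimal regime, but make the Q-function that defines it harder to estimate.

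**Corollary 3.3.** *Under (C1)–(C3), the expected regret $\mathbb EY^*(\pi^{\rm opt})-\mathbb EY^*(\widehat\pi)$ is at most $\kappa\operatorname{Err}(\widehat Q)$. It therefore obeys the upper bounds of Theorems 3.1 and 3.4 under their respective assumptions.*

### 3.2 Nonlinear outcome models

We now replace (B5) by:

- (B5′) $\mathbb E(Y\mid\mathbf X,Z,O,A=a)=\mathbf X^\top f_a(Z)$, where $f_a:H^r\to\mathbb R^p$ is an unknown Borel map with $\|f_a(z)\|\le\kappa(1+\|z\|_r^2)$.

No continuity is required. Examples include the range of the trajectory, indicators of crossing a threshold and, for $r\ge1$, the integrated squared derivative. Let $\mathcal R(n,m)$ be the minimax error over laws satisfying (B1)–(B4) and (B5′).

**Theorem 3.4.** *Under (B1)–(B4) and (B5′), the estimator based on $\mathcal G_1$ satisfies the bound in Theorem 3.1(a). If $\kappa\ge\kappa_0(r)$, then for all $n$ and $m$,*
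$$c\min\{s_n,\ \exp(cd_m)\,n^{-\Delta_r}\}\le\mathcal R(n,m)\le C\min\{1,\ \exp(Cd_m)\,n^{-\Delta_r}\}.$$

For $\tau=\infty$ the two sides agree up to the values of the constants. For every $\tau$, the theorem has three consequences along sequences $m=m_n$:

- The rate $O(n^{-\Delta_r})$ is attainable exactly when $m$ is bounded.
- The rate $n^{-\Delta_r+o(1)}$ is attainable exactly when $m=o\{(\log n)^{2r+1-2/\tau}\}$.
- No estimator is uniformly consistent when $m\ge C(\log n)^{2r+1}$ with $C$ large. This follows because the class with $\tau=\infty$ is contained in each of the others.

## 4 Discussion

We have replaced the bound (1) by upper and lower bounds in both the sample size and the number of visits. Our smoothness and design conditions differ from the high-level conditions behind (1), and neither set contains the other.

Several questions remain. The constants in the exponents do not match. For finite $\tau$, we locate the point at which the univariate exponent is lost, but not the exact rate between $m\asymp(\log n)^{2r+1-2/\tau}$ and $m\asymp(\log n)^{2r+1}$. The lower bounds concern the Q-function and use non-Gaussian mixtures. They do not rule out faster rates for the regret or within Gaussian submodels. Finally, $\mathcal G_1$ requires knowledge of $(r,\tau,\kappa)$ and is too large to search in practice.

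## Appendix: Proofs

### A.1 Standard facts and the selection rule

Let $\mathsf N(\mathcal K,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ that cover $\mathcal K$. We use four standard facts.

- (F1) For $r>1/2$, $\|z\|_\infty\le C\|z\|_r$ and $\|yz\|_r\le C(\|y\|_\infty\|z\|_r+\|y\|_r\|z\|_\infty)$ (Runst and Sickel, 1996). By induction, $\|y^i\|_r\le C^i\|y\|_\infty^{i-1}\|y\|_r$.
- (F2) There is an orthonormal basis $(\psi_j)_{j\ge1}$ of $L^2[0,1]$ with $\sum_jj^{2r}\langle z,\psi_j\rangle^2\le C\|z\|_r^2$. Boundary-corrected wavelets are an example (Giné and Nickl, 2016, Section 4.3).
- (F3) For $\varepsilon\le1$, the unit ball of $H^r$ is covered by $\exp(C\varepsilon^{-1/r})$ supremum-norm balls of radius $\varepsilon$ centered in it (Birman and Solomjak, 1967).
- (F4) A Euclidean set with Gaussian width $w$ satisfies $\log\mathsf N(\mathcal K,\varepsilon)\le Cw^2\varepsilon^{-2}$ (Sudakov). Of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum (Sudakov–Fernique). See Vershynin (2018, Chapter 7).

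**Lemma A.1.** *If $|g|\le G$ for all $g\in\mathcal G$, then the estimator in (DQ2) satisfies*
$$\operatorname{Err}(\widehat Q)\le3\min_{g\in\mathcal G}\mathbb E|g-Q|+8\left\{\frac{2\log(2|\mathcal G|^3)\,\mathbb E(|Y|+G)^2}{n}\right\}^{1/2}.$$

*Proof.* Let $\chi$ range over the functions $\operatorname{sign}(g'-g'')$. Put $\Gamma=\max_{g,\chi}|(\mathbb P_n-P)\{(Y-g)\chi\}|$, and let $g^*$ attain the minimum in the statement. Taking $\chi=\operatorname{sign}(\widehat Q-g^*)$ and using (DQ2) gives
$$P|\widehat Q-g^*|=P\{(Y-g^*)\chi\}-P\{(Y-\widehat Q)\chi\}\le2\max_{\chi'}|\mathbb P_n\{(Y-g^*)\chi'\}|+2\Gamma.$$
Since $P\{(Y-g^*)\chi'\}=P\{(Q-g^*)\chi'\}$, the right side is at most $2P|Q-g^*|+4\Gamma$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb E\Gamma\le2\,\mathbb E\{2\log(2|\mathcal G|^3)\,\mathbb P_n(|Y|+G)^2/n\}^{1/2}.$$
Jensen's inequality completes the proof. ∎

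### A.2 A covering bound

For a real separable Hilbert space $\mathcal H$, let $\mathcal H^{\odot k}$ be the symmetric subspace of $\mathcal H^{\otimes k}$. Define
$$\mathcal F=\bigoplus_{k\ge0}\mathcal H^{\odot k},\qquad\mathcal E(v)=\big(v^{\otimes k}/\sqrt{k!}\big)_{k\ge0}\in\mathcal F.$$

**Lemma A.2.** *Let $\mathcal H=\bigoplus_{l\ge0}\mathcal H_l$ with $\dim\mathcal H_l\le D2^l$ for an integer $D\ge1$, and write $v_l$ for the components of $v$. Let $\mathcal C$ be the closed absolutely convex hull of*
$$\Big\{\mathcal E(v):\sum_l4^{rl}\|v_l\|^2\le bD\Big\}.$$
*Then $\log\mathsf N(\mathcal C,\varepsilon)\le e^{CD}\varepsilon^{-1/r}$ for every $\varepsilon>0$, where $C$ depends only on $r$ and $b$.*

*Proof.* **Step 1: blocks.** Let $\mathbf k=(k_l)_{l\ge0}$ range over finitely supported sequences of nonnegative integers. The space $\mathcal F$ is the orthogonal sum of blocks isometric to $\bigotimes_l\mathcal H_l^{\odot k_l}$. The component of $\mathcal E(v)$ in block $\mathbf k$ is $\bigotimes_lv_l^{\otimes k_l}/\sqrt{k_l!}$.

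Let $l^*$ be the largest $l$ with $k_l>0$, with $l^*=0$ for $\mathbf k=0$. Put
$$|\mathbf k|=\sum_lk_l,\qquad\Lambda=\sum_llk_l,\qquad\Lambda'=\Lambda-l^*,\qquad B_{\mathbf k}=\prod_l\binom{D+k_l-1}{k_l}.$$
Because $\binom{D2^l+k-1}{k}\le2^{lk}\binom{D+k-1}{k}$, the block has dimension at most $2^\Lambda B_{\mathbf k}$.

Fix $\theta\in(0,1/4]$ with $4\theta^{3/(8r)}\le1/2$. Apply the inequality $x^k/\sqrt{k!}\le\theta^k\exp\{x^2/(2\theta^2)\}$ with $x=2^{rl}\|v_l\|$. It shows that the projection of $\mathcal C$ on the block lies in $R_{\mathbf k}\mathcal K_{\mathbf k}$, where
$$R_{\mathbf k}=R_*\theta^{|\mathbf k|}2^{-r\Lambda},\qquad R_*=\exp\{bD/(2\theta^2)\},$$
and $\mathcal K_{\mathbf k}$ is the absolutely convex hull of the tensors $\bigotimes_lx_l^{\otimes k_l}$ with unit vectors $x_l\in\mathcal H_l$.

**Step 2: one block.** The set $\mathcal K_{\mathbf k}$ lies in the unit ball. Volume comparison therefore gives, for every $q_0>0$ and $\varepsilon>0$,
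$$\log\mathsf N(\mathcal K_{\mathbf k},\varepsilon)\le C_{q_0}2^\Lambda B_{\mathbf k}\varepsilon^{-q_0}.$$
For unit vectors,
$$\Big\|\bigotimes_ix_i-\bigotimes_ix_i'\Big\|^2=2\Big(1-\prod_i\langle x_i,x_i'\rangle\Big)\le\sum_i\|x_i-x_i'\|^2.$$
Compare with the process $\sum_i\langle G_i,x_i\rangle$, where the $G_i$ are independent standard Gaussian vectors. By Sudakov–Fernique, $\mathcal K_{\mathbf k}$ has width at most $|\mathbf k|(D2^{l^*})^{1/2}$ when $\mathbf k\ne0$. Hence
$$\log\mathsf N(\mathcal K_{\mathbf k},\varepsilon)\le C|\mathbf k|^2D2^{l^*}\varepsilon^{-2}.$$
Take the geometric mean of the two bounds, with weight $1/(4r)$ on the second. For every $q>1/(2r)$, a suitable choice of $q_0$ yields
$$\log\mathsf N(\mathcal K_{\mathbf k},\varepsilon)\le C_q4^{|\mathbf k|}DB_{\mathbf k}2^{\Lambda-\Lambda'/(4r)}\varepsilon^{-q}.\tag{2}$$
For $\mathbf k=0$, the volume bound alone gives (2).

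**Step 3: allocating the error.** Fix $s\in\mathbb R$, and choose $\eta>0$ with $\{1+5/(4r)\}\eta\le\min\{1/4,1/(4r)\}$. Cover block $\mathbf k$ to accuracy
$$\varepsilon_{\mathbf k}=R_*2^{-rs}\theta^{|\mathbf k|/2}2^{-\eta(|\Lambda-s|+\Lambda')}.$$
Use (2) with $q=3/(4r)$ when $\Lambda\le s$, and with $q=5/(4r)$ otherwise. In both cases $2^{\Lambda-rq(\Lambda-s)}=2^{s-|\Lambda-s|/4}$. Setting $a_{\mathbf k}=B_{\mathbf k}2^{-|\mathbf k|}2^{-\eta(|\Lambda-s|+\Lambda')}$, we obtain
$$\varepsilon_{\mathbf k}\le R_*2^{-rs}a_{\mathbf k},\qquad\log\mathsf N(R_{\mathbf k}\mathcal K_{\mathbf k},\varepsilon_{\mathbf k})\le CD2^sa_{\mathbf k}.$$

For $\mathbf k\ne0$, form $\mathbf k'$ by subtracting one from $k_{l^*}$. The map $\mathbf k\mapsto(\mathbf k',l^*)$ is injective, $\Lambda'=\Lambda(\mathbf k')$, and $B_{\mathbf k}\le DB_{\mathbf k'}$. Summing first over $l^*$ and then using the negative binomial series,
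$$\sum_{\mathbf k}a_{\mathbf k}\le1+CD\sum_{\mathbf k'}B_{\mathbf k'}2^{-|\mathbf k'|-\eta\Lambda(\mathbf k')}=1+CD\prod_{l\ge0}(1-2^{-1-\eta l})^{-D}\le e^{CD}.$$

In particular, all but finitely many blocks need only one ball. By symmetry, that ball can be centered at zero. Combining the block covers gives $\log\mathsf N(\mathcal C,e^{CD}2^{-rs})\le e^{CD}2^s$. Since $s$ is arbitrary, the lemma follows. ∎

### A.3 Approximating conditional expectations

Let $\mu$ be the measure on records obtained from the law of $(M,\mathbf T)$ and Lebesgue measure for the measurements. Given $Z=z$, the record has $\mu$-density
$$\ell_z(o)=\prod_{j\le M}\varphi_\sigma\{w_j-z(t_j)\},$$
where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. For a real functional $f$, put $\nu_f(o)=\mathbb E\{f(Z)\ell_Z(o)\}$. Then $q_f=\nu_f/\nu_1$ is a version of $\mathbb E\{f(Z)\mid O\}$.

**Proposition A.3.** *For each $\varepsilon\in(0,1]$ there is a finite set $\mathcal Q_\varepsilon$ of functions of $o$ with the following properties.*

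1. *$\log|\mathcal Q_\varepsilon|\le e^{Cd_m}\varepsilon^{-1/r}$.*
2. *Each element is bounded by $\Omega(o)=C_0(1+M+\sum_jw_j^2)$, for a constant $C_0\ge1$.*
3. *For every law satisfying (B1)–(B3) and every Borel $f$ with $|f(z)|\le\kappa(1+\|z\|_r^2)$, some $\tilde q\in\mathcal Q_\varepsilon$ satisfies $\mathbb E|q_f(O)-\tilde q(O)|\le C\varepsilon$.*

*Proof.* **Step 1: an envelope.** Fix $o$ and put $\Psi(z)=\sum_j\{w_j-z(t_j)\}^2/(2\sigma^2)\ge0$. By (B1), $\mathbb E\exp\{\|Z\|_r^2/(2\kappa^2)\}\le C$. Two uses of Jensen's inequality give
$$\frac{\mathbb E(\|Z\|_r^2\mid O=o)}{2\kappa^2}\le\log\frac{\mathbb E\exp\{\|Z\|_r^2/(2\kappa^2)-\Psi(Z)\}}{\mathbb E\exp\{-\Psi(Z)\}}\le C+\mathbb E\Psi(Z).$$
By (F1), $\mathbb E\Psi(Z)\le C(M+\sum_jw_j^2)$. Thus $|q_f|\le\Omega$ for a suitable $C_0$. Assumption (B3) gives $\mathbb EM^2\le Cm^2$, so
$$\int\Omega^2\ell_z\,d\mu\le Cm^2(1+\|z\|_r)^4.\tag{3}$$
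Write $\|G\|_*=\int|G|\Omega\,d\mu$. We will approximate $\nu_f$ in this norm by a finite family that does not depend on $\mu$.

**Step 2: the error variance.** Under $\ell_z$, the score for $\sigma$ has second moment $2\mathbb EM/\sigma^2$. Cauchy–Schwarz and (3) give $\|\partial_\sigma\ell_z\|_*\le Cm^{3/2}(1+\|z\|_r)^2$. Moving $\sigma$ to a grid of mesh $\varepsilon m^{-3/2}$ therefore changes $\nu_f$ by at most $C\varepsilon$. The grid has at most $Cm^{3/2}/\varepsilon$ points, and we now fix one of them.

**Step 3: cells.** Divide $H^r$ into the ball $\{\|z\|_r\le\kappa\}$, indexed by $L=1$, and the shells $\{\kappa(L-1)<\|z\|_r\le\kappa L\}$ for $L\ge2$. Only $L=1$ is needed when $\tau=\infty$. The integral of $|f|$ over shell $L$, with respect to the law of $Z$, is at most
$$b_L=CL^2\exp\{-(L-1)^\tau\}.$$
Put
$$D=D_L=\big\lceil(mL^2)^{1/(2r+1)}+L^{1/r}\big\rceil,\qquad\rho=LD^{-r}.$$
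Then $\rho\le1$ and $m\rho^2\le D$. By (F3), the shell splits into $n_L\le e^{CD}$ Borel cells, each within supremum distance $\rho$ of a center $z_0$ with $\|z_0\|_r\le\kappa L$.

For $z$ in such a cell, let $y=(z-z_0)/\sigma$ and $\zeta_j=\{w_j-z_0(t_j)\}/\sigma$. Then $\|y\|_\infty\le C\rho$, $\|y\|_r\le C\rho D^r$, and
$$\frac{\ell_z}{\ell_{z_0}}=\prod_{j\le M}\{1+u_z(t_j,\zeta_j)\},\qquad u_z(t,\zeta)=e^{y(t)\zeta-y(t)^2/2}-1=\sum_{i\ge1}\frac{y(t)^i}{\sqrt{i!}}\,\mathrm{he}_i(\zeta).$$
Here the $\mathrm{he}_i$ are the orthonormal Hermite polynomials.

Let $\mathcal H$ be the closed span of the functions $\psi_j(t)\mathrm{he}_i(\zeta)$, $i,j\ge1$, in $L^2\{dt\,\varphi_1(\zeta)d\zeta\}$. Let $\mathcal H_l$ be spanned by those with
$$2^l\le2^{i-1}\max(1,j/D)<2^{l+1}.$$
Its dimension is at most $\sum_{i\ge1}D2^{l+2-i}=4D2^l$. By (F1) and (F2),
$$\sum_l4^{rl}\|(u_z)_l\|^2\le\sum_{i\ge1}\frac{4^{ri}}{i!}\big(\|y^i\|_{L^2}^2+CD^{-2r}\|y^i\|_r^2\big)\le\rho^2\sum_{i\ge1}\frac{C^i}{i!}\le C\rho^2.$$
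Since $m\rho^2\le D$, the vectors $v_z=(\kappa m)^{1/2}u_z$ satisfy the hypothesis of Lemma A.2, with $4D$ in place of $D$ and a constant $b$.

**Step 4: from tensors to functions of the record.** For $F=(F_k)\in\mathcal F$, define
$$I(F)(o)=\sum_{k=0}^M\Big\{\frac{k!}{(\kappa m)^k}\Big\}^{1/2}\sum_{S\subset\{1,\dots,M\},\,|S|=k}F_k\{(t_j,\zeta_j)_{j\in S}\}.$$
Expanding the product in Step 3 shows that $I\{\mathcal E(v_z)\}=\ell_z/\ell_{z_0}$.

Under $\ell_{z_0}$, the $\zeta_j$ are independent standard normal variables, independent of the schedule. Each $F_k$ has mean zero in each $\zeta$ argument, so terms with different sets $S$ are orthogonal. Hence (B3) gives
$$\int I(F)^2\ell_{z_0}\,d\mu\le\sum_k\|F_k\|^2=\|F\|^2.$$
Together with (3), this implies
$$\|\ell_{z_0}I(F)\|_*\le CmL^2\|F\|.\tag{4}$$

The contribution of the cell to $\nu_f$ is $\ell_{z_0}I(F)$, where $F$ is the Bochner integral
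$$F=\mathbb E\{f(Z)1(Z\in\text{cell})\,\mathcal E(v_Z)\}\in b_L\mathcal C.$$

**Step 5: summing over cells.** In each cell of shell $L$, cover $b_L\mathcal C$ to accuracy $\varepsilon/(mL^4n_L)$, and fix Borel versions of the centers. By (4), the total error is at most $C\varepsilon\sum_LL^{-2}$. By Lemma A.2, the logarithm of the total number of choices is at most
$$\sum_Ln_Le^{CD_L}(b_LmL^4n_L/\varepsilon)^{1/r}\le(m/\varepsilon)^{1/r}\sum_L\exp\{CD_L-(L-1)^\tau/r\}.$$

If $\tau=\infty$, the only term has $D_1\le Cd_m$. If $\tau<\infty$, Young's inequality gives, for any $\eta>0$,
$$(mL^2)^{1/(2r+1)}\le\eta L^\tau+C_\eta d_m.$$
Also $L^{1/r}\le\eta L^\tau+C_\eta$, because $1/r<2\le\tau$. Taking $\eta$ small, the sum over $L$ is at most $e^{Cd_m}$. Powers of $m$ are absorbed in this factor because $m\le d_m^{2r+1}$.

Only finitely many cells need more than one center, and we use zero in the others. After including the grid for $\sigma$, we have a finite family of log-cardinality at most $e^{Cd_m}\varepsilon^{-1/r}$. It approximates every admissible $\nu_f$, including $\nu_1$, within $C\varepsilon$ in $\|\cdot\|_*$.

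**Step 6: ratios.** For two members $\tilde\nu,\tilde\nu_1$ of this family, let $\tilde q$ be $\tilde\nu/\tilde\nu_1$ truncated to $[-\Omega,\Omega]$, with $\tilde q=0$ where $\tilde\nu_1\le0$. These functions form $\mathcal Q_\varepsilon$. We claim that
$$|q_f-\tilde q|\,\nu_1\le4\big(|\nu_f-\tilde\nu|+\Omega|\nu_1-\tilde\nu_1|\big).$$
Where $\tilde\nu_1\le\nu_1/2$, the left side is at most $2\Omega\nu_1\le4\Omega|\nu_1-\tilde\nu_1|$. Elsewhere, truncation can only reduce the error, so the left side is at most $2|q_f\tilde\nu_1-\tilde\nu|$. This proves the claim, and integrating it against $\mu$ proves the proposition. ∎

### A.4 Upper bounds

*Proof of Theorem 3.1(a) and the upper bounds in Theorem 3.4.* Assumption (B5) implies (B5′) with $2\kappa$ in place of $\kappa$, so it suffices to treat (B5′), enlarging $\kappa$ if necessary. By (B4),
$$Q(\mathbf x,o,a)=\mathbf x^\top\mathbb E\{f_a(Z)\mid O=o\}.$$
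Let $\mathcal G_1$ consist of the functions $\mathbf x^\top\tilde q_a(o)$ whose $2p$ coordinate functions belong to $\mathcal Q_\varepsilon$, with $\varepsilon=n^{-\Delta_r}$.

Proposition A.3 and (B4) give $\min_g\mathbb E|g-Q|\le C\varepsilon$. By (3) and (B4), the envelope $\sqrt p\,\|\mathbf X\|\Omega$ has second moment at most $Cm^2$. Lemma A.1 now gives
$$\operatorname{Err}(\widehat Q)\le C\varepsilon+Cm\big(e^{Cd_m}\varepsilon^{-1/r}/n\big)^{1/2}\le Ce^{Cd_m}n^{-\Delta_r}.$$
The zero estimator gives $\mathcal R(n,m)\le\mathbb E|Y|\le C$. ∎

*Proof of Theorem 3.1(b).* Put $J=\lceil m^{1/(2r)}\rceil\le m$, and define $\Phi(O)\in\mathbb R^J$ by
$$\Phi_i(O)=M^{-1}\sum_{j\le M}W(T_j)\psi_i(T_j).$$
Given $(Z,M)$, the variable $\Phi_i$ has mean $\int Z\psi_ih$ and variance at most $C(1+\|Z\|_r^2)/m$. Bessel's inequality gives $\mathbb E\|\Phi\|^2\le C(1+J/m)\le C$.

The matrix $(\int\psi_i\psi_jh)_{i,j\le J}$ has eigenvalues at least $1/\kappa$. There is therefore $\tilde\gamma_a=\sum_{i\le J}\theta_{ai}\psi_i$, with $\|\theta_a\|\le\kappa^2$, such that $\tilde\gamma_ah-\gamma_a$ is orthogonal to $\psi_1,\dots,\psi_J$. By (F2),
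$$\Big|\int Z(\tilde\gamma_ah-\gamma_a)\Big|\le CJ^{-r}\|Z\|_r\le Cm^{-1/2}\|Z\|_r.$$
The conditional variance of $\theta_a^\top\Phi$ is at most $C(1+\|Z\|_r^2)/m$. Hence $\mathbb E(\theta_a^\top\Phi-\int Z\gamma_a)^2\le C/m$. By Jensen's inequality, the same bound holds with $\int Z\gamma_a$ replaced by its conditional expectation given $O$.

Let $\mathcal G_2$ consist of the functions $\mathbf x^\top\alpha_a+\theta_a^\top\Phi(o)$, where each $(\alpha_a,\theta_a)$ ranges over a minimal $m^{-1/2}$-net of the ball of radius $2\kappa^2$ in $\mathbb R^{p+J}$. Its approximation error is at most $Cm^{-1/2}$, and $\log|\mathcal G_2|\le CJ\log(2m)$. Its envelope $C(\|\mathbf X\|+\|\Phi\|)$ has bounded second moment. Lemma A.1 gives
$$\operatorname{Err}(\widehat Q)\le Cm^{-1/2}+C\{m^{1/(2r)}\log(2m)/n\}^{1/2}.$$
This is at most $Cm^{-1/2}$ in the stated range of $m$. ∎

### A.5 Lower bounds

We prove Theorem 3.1(c) and the lower bound in Theorem 3.4 together. Take $M=m$ independent uniform times, $\sigma=1$, $\mathbf X=(1,0,\dots,0)^\top$, and an independent fair treatment assignment.

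**Step 1: patient types.** Fix a smooth function $b$ with $0\le b\le1$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $b_J$ be its affine copy on an interval $J$. If $J_1,\dots,J_N$ divide an interval of length $1/3$ equally, then
$$\Big\|\sum_ia_ib_{J_i}\Big\|_r\le CN^r\max_i|a_i|.$$
This follows by differentiation for integer $r$ and by interpolation in general.

Let $D$ be an integer with $1\le D\le d_m$. Since $d_m\le m$, we have $\rho=(D/m)^{1/2}\le1$. Put $c_1=1/768$ and $K=\lceil e^{c_1D}\rceil\le2^D$.

The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) provides $K+1$ binary words of length $8D$, including the zero word, at pairwise Hamming distance at least $D$. Use them to place bumps of height $\rho$ on $8D$ equal subintervals of $[0,1/3]$. This gives functions $z_0=0,z_1,\dots,z_K$, any two of which differ by $\rho$ on a set of measure at least $1/48$.

If $z$ and $z'$ agree on $[0,1/3]$ with two different members of this list, then
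$$\int\sqrt{\ell_z\ell_{z'}}\,d\mu=\Big\{\int_0^1e^{-(z-z')^2/8}\,dt\Big\}^m\le(1-\rho^2/768)^m\le e^{-c_1D}.\tag{5}$$

**Step 2: the laws.** Set $\lambda=1$ if $\tau=\infty$ and $\lambda=K^{-1/8}$ otherwise, and write $n'=n\lambda/K$. Choose an integer $N\ge1$ and a number $\delta>0$ with
$$\delta\le\min(N^{-r},m^{-1/2}),\qquad4n'm\delta^2\le N.\tag{6}$$
Divide $[1/3,2/3]$ equally into $J_1,\dots,J_N$, and let $b_0=b_{[2/3,1]}$. For $\omega\in\{-1,1\}^{K\times N}$, define
$$g_l=m^{-1/2}b_0+\delta\sum_{i\le N}\omega_{li}b_{J_i},\qquad l=1,\dots,K.$$
With probability $1-\lambda$, set $Z=0$ and $\xi=0$. Otherwise, draw $l$ uniformly and an independent fair sign $\xi$, and set $Z=z_l+\xi g_l$.

Because $D\le d_m$, we have $\rho D^r\le D^{1/\tau}$. Hence $\|Z\|_r\le C_1D^{1/\tau}$, where $C_1$ depends only on $r$. This gives (B1) for $\tau=\infty$ once $\kappa\ge C_1$. For finite $\tau$, we also have $P(Z\ne0)\le e^{-c_1D/8}$, so (B1) holds once $\kappa\ge C_1(8/c_1)^{1/2}$.

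For the nonlinear class, take $Y=A\operatorname{sign}(\int Zb_0)=A\xi$. For the linear class, take $Y=A\int Zb_0=m^{-1/2}\|b_0\|_{L^2}^2A\xi$. The remaining assumptions hold in each case. Let $\mathcal L$ be the minimax $L^1$ error for estimating $q_\omega(O)=\mathbb E_\omega(\xi\mid O)$ when the type $l$ and the sign $\xi$ are also revealed for each training subject. Then
$$\mathcal R\ge c\mathcal L,\qquad\mathcal R_L\ge cm^{-1/2}\mathcal L.\tag{7}$$

**Step 3: the form of $q_\omega$.** Put
$$S_l=\sum_jg_l(t_j)\{w_j-z_l(t_j)\},\qquad V_l=\sum_jg_l(t_j)^2\le1.$$
The bumps have disjoint supports, so $V_l$ does not depend on $\omega$. The density of $O$ is
$$(1-\lambda)\ell_0+\frac\lambda K\sum_l\ell_{z_l}e^{-V_l/2}\cosh S_l\ \ge\ \frac{\lambda}{K\sqrt e}\sum_l\ell_{z_l}.\tag{8}$$

Fix $l$. Divide the numerator and denominator of $q_\omega$ by $(\lambda/K)\ell_{z_l}e^{-V_l/2}$ to obtain
$$q_\omega=\frac{\sinh S_l+u}{\cosh S_l+v},\qquad|u|\le v.$$
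The terms $u$ and $v$ come from the other types and do not depend on row $l$ of $\omega$. The derivative of this expression in $S_l$ is
$$\frac{1+v\cosh S_l-u\sinh S_l}{(\cosh S_l+v)^2}\ge(\cosh S_l+v)^{-2}.\tag{9}$$
Write $\mathbb E_l$ for expectation when $O$ has density $\ell_{z_l}$. Subadditivity of the square root and (5) give, for every $\omega$,
$$\mathbb E_l\sqrt v\le e^{1/4}\{(K/\lambda)^{1/2}+2K\}e^{-c_1D}\le8.\tag{10}$$

**Step 4: changing one sign.** For a new record $o$, let $i=i(\mathbf t)$ be the first index maximizing $\sum_jb_{J_i}(t_j)^2$. Obtain $\omega'$ from $\omega$ by reversing $\omega_{li}$. For fixed $(l,o)$, the Kullback–Leibler divergence between the two laws of the training data is at most
$$2n'm\delta^2\|b_{J_i}\|_{L^2}^2\le1/2,$$
by (6). By Pinsker's inequality, their total variation distance is at most $1/2$. For any estimator $\widehat q$, the average of the two expected errors at $o$ is therefore at least $|q_\omega(o)-q_{\omega'}(o)|/4$. Averaging over $\omega$ and using (8),
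$$\mathcal L\ge\frac{\lambda}{4K\sqrt e}\sum_l\operatorname{avg}_\omega\mathbb E_l|q_\omega-q_{\omega'}|.\tag{11}$$

The number of visits at which some $b_{J_i}$ is on its middle plateau is binomial with parameters $m$ and $1/6$. By the Paley–Zygmund inequality, it exceeds $m/12$ with probability at least $1/28$. On that event, the selected index satisfies $\sum_jb_{J_i}(T_j)^2\ge\max\{1,m/(12N)\}$.

Under $\mathbb E_l$ and given $\mathbf T$, both $S_l(\omega)$ and $S_l(\omega')$ are centered normal with variance at most one. Their difference is centered normal with variance $4\delta^2\sum_jb_{J_i}(T_j)^2$. Thus, with probability at least $1/56$,
$$|S_l(\omega)-S_l(\omega')|\ge\delta\max\{1,m/(12N)\}^{1/2}.$$
By (10) and Markov's inequality, $|S_l(\omega)|$, $|S_l(\omega')|$ and $v$ are all bounded by an absolute constant outside an event of probability $1/112$. Combining (9) and (11) gives
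$$\mathcal L\ge c\lambda\delta\max(1,m/N)^{1/2}.\tag{12}$$

**Step 5: choosing the parameters.** Suppose first that $n'>1$ for $D=\lfloor d_m\rfloor$. Take
$$N=\lceil(n'm)^{1/(2r+1)}\rceil,\qquad\delta=\tfrac12\min(N^{-r},m^{-1/2}).$$
Then (6) holds and $\delta\ge cm^{-1/2}(n')^{-\Delta_r}$. Since $\Delta_r>1/4$, (7) and (12) show that both minimax errors are at least
$$cm^{-1}\lambda^{1-\Delta_r}K^{\Delta_r}n^{-\Delta_r}\ge cm^{-1}K^{1/8}n^{-\Delta_r}\ge ce^{cd_m}n^{-\Delta_r}.$$
The last step uses $K\ge e^{c_1d_m/2}$ and $m\le d_m^{2r+1}$.

Otherwise, take the smallest $D\ge1$ for which $n'\le1$. For finite $\tau$, minimality gives $K\le3n^{8/9}$. Thus $\lambda\ge cs_n$ for every $\tau$. The choice $N=1$, $\delta=m^{-1/2}/2$ satisfies (6), and (12) gives $\mathcal L\ge cs_n$. By (7), $\mathcal R\ge cs_n$ and $\mathcal R_L\ge cs_nm^{-1/2}$. The two cases prove both lower bounds. ∎

### A.6 Corollaries

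*Proof of Corollary 3.2.* The class with $\tau=\infty$ is contained in every other class. For $m\ge C(\log n)^{2r+1}$ with $C$ large, Theorem 3.1(c) with $\tau=\infty$ gives $\mathcal R_L\ge cm^{-1/2}$. Together with Theorem 3.1(b), this proves (ii).

For (i), the condition on $m$ is equivalent to $d_m=o(\log n)$. When it holds, parts (a) and (c) give the stated rate. When it fails, $d_m\ge c'\log n$ along a subsequence, for some $c'>0$. If $m\le n^{1/4}$, part (c) gives
$$\mathcal R_L\ge c\min\{n^{-17/72},n^{-\Delta_r+cc'}\},$$
and $17/72<\Delta_r$. If $m>n^{1/4}$, the first paragraph gives $\mathcal R_L\ge cn^{-\Delta_r+\eta/2}$ for large $n$. In either case the exponent is lost.

For (iii), part (a) gives $Cn^{-\Delta_r/2}$ when $m\le c(\log n)^{2r+1}$ with $c$ small. Part (b) gives $C(\log n)^{-r-1/2}$ for the remaining $m$. Statement (ii) supplies the matching lower bound. ∎

*Proof of Corollary 3.3.* We use the argument of Qian and Murphy (2011). Under (C1)–(C3), the value of $\pi$ is $\mathbb EQ\{\mathbf X,O,\pi(\mathbf X,O)\}$. Since $\widehat\pi$ maximizes $\widehat Q$, its regret at $(\mathbf x,o)$ is at most $\sum_a|\widehat Q(\mathbf x,o,a)-Q(\mathbf x,o,a)|$. By (C2), the expectation of this sum is at most $\kappa\operatorname{Err}(\widehat Q)$. ∎
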